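# On the Exact Space Equivalence of Masked Diffusion Models and Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) and padded looped transformers (PLTs) are known to simulate each other, but the space bounds of the two simulations differ by a factor of the model width $D$. We close this gap. On inputs of length $N$, finite-precision PLTs with $P$ padding symbols recognize exactly the same languages as MDMs with $O((N+P)D)$ output symbols, up to a factor $\mathrm{poly}(D)$ in the number of steps. At logarithmic width, for example, unpadded PLTs with polylogarithmically many loops are equivalent to MDMs with polylogarithmically many steps and $O(N\log N)$ output symbols. The rate $\Theta(D)$ is optimal in both directions. The same technique reduces the output space with which an MDM simulates chain of thought from quadratic to near-linear, with no additional steps.

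## 1 Introduction

A model that reasons in several steps has to keep its intermediate results somewhere. An MDM keeps them in a string that it repeatedly rewrites, while a PLT keeps them in its residual stream. Both pay for this memory in sequence length. How many written symbols is one latent position worth?

Svete and Sabharwal (2026) give a partial answer. With $T$ counting steps and $P$ counting output or padding symbols, their main theorem is

$$\mathtt{MDM}[T,P]\subseteq\mathtt{PLT}[T,P]\subseteq\mathtt{MDM}[T,(N+P)D]. \tag{1}$$

This identifies the two models when all polynomial lengths are allowed. At a given length it does not, since a round trip multiplies the space by $D$. To our knowledge, later work has not determined which inclusion is loose (see App. A). We show that the first one is.

> **Takeaway 1** (Thms. 3.1 and 3.2). One PLT position does the work of $\Theta(D)$ MDM symbols. The slowdown is polynomial in $D$, and thus polylogarithmic at logarithmic width.

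> **Takeaway 2** (Thms. 3.5 and 3.6). No other rate gives an equivalence for all step budgets. In particular, the factor $D$ in (1) cannot be reduced.

The same authors simulate chain of thought (CoT) of length $P$ with $P+(N+P)^2$ output symbols, and they raise the possibility of improving the simulation of causal masking behind this bound.

> **Takeaway 3** (Thm. 3.7). An MDM simulates CoT step for step with $O((N+P)\log N)$ output symbols.

Storing $D$ symbols in one position is easy. The difficulty is that a forward pass of the MDM expands every symbol into $\Theta(D)$ bits of activations, which is $D$ times more than the PLT can hold. We therefore recompute activations one block at a time. This raises a second problem: rounded addition is not associative, so attention outputs from different blocks cannot be merged in the usual way. Our main tool is a single attention head that returns the *function* by which a block acts on the attention accumulators. These functions compose exactly.

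## 2 Preliminaries

We use the models of Svete and Sabharwal (2026). App. B specifies the arithmetic and our conventions.

### 2.1 Transformers

**Transformer families.** A family has one transformer for each input length $N$. The precision, the alphabet, and the numbers of layers and heads are constant. Weights and positional encodings are computable in logarithmic space. The width is $O(D)$, where $D=\Omega(\log N)$ is polynomially bounded. Symbols are decoded by taking the largest logit.

**Padded looped transformers.** A PLT is an unmasked transformer that reads the input followed by padding symbols. It applies its initial layers once, its loop block a prescribed number of times, and its final layers once. The last position gives the decision.

**Parallel CoT.** In each step, a pCoT transformer appends a block of mask symbols to the current string and fills them in using one causally masked forward pass. All blocks have the same length, and the last generated symbol is the decision. Ordinary CoT corresponds to blocks of length one.

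### 2.2 Masked diffusion models

An MDM consists of two unmasked transformers, a **planner** and a **predictor**. Both read the input followed by an output string, which is initially all masks. In each step, the planner selects output positions and the predictor writes a non-mask symbol at each of them. Positions may be rewritten. After a prescribed number of steps, the last output symbol is the decision.

## 3 Theoretical results

We first give the equivalence, then its optimality, and then the application to CoT. Proofs are in App. D.

**Notation.** For $\mathtt C\in\{\mathtt{MDM},\mathtt{PLT},\mathtt{pCoT}\}$, the class $\mathtt C_D[T,P]$ contains the languages recognized with width $O(D)$, at most $T$ steps, and at most $P$ output or padding symbols. We drop the subscript when $D=\lceil\log N\rceil$ and write $T=\infty$ for an unrestricted number of steps. Asymptotic notation inside brackets denotes a union of classes. The bounds $D,D',P,Q,S$ are polynomially bounded and computable from $1^N$ in logarithmic space. $\mathsf{TISP}(T,S)$ denotes simultaneous deterministic time $O(T)$ and space $O(S)$.

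### 3.1 One looped position is worth $\Theta(D)$ diffusion symbols

A PLT can simulate an MDM on a sequence much longer than its own.

**Theorem 3.1 (Packing an MDM into a PLT).** *Let $1\le\kappa(N)=O(D)$. Consider an MDM of width $O(D)$ whose planner and predictor have at most $L$ layers. Suppose that it runs for at most $T$ steps on at most $\kappa\cdot(N+P)$ positions, including the input. Then its language is in*

$$\mathtt{PLT}_D[O(\kappa^{L+1}T),\,P].$$

*If $\kappa=O(1)$, its language is in $\mathtt{PLT}_D[T,P]$.*

The case $\kappa=1$ is the first inclusion of (1). The case $\kappa=\Theta(D)$ is a converse to the second inclusion, which gives our main result.

**Theorem 3.2 (Exact equivalence).** *For all $T$, $P$, and $D$,*

$$\mathtt{PLT}_D[T\cdot\mathrm{poly}(D),\,P]=\mathtt{MDM}_D[T\cdot\mathrm{poly}(D),\,O((N+P)D)].$$

The slowdown depends on the sequence length only through the width. At logarithmic width, the equivalence therefore preserves fast parallel computation.

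**Corollary 3.3.** *For every $P$, including $P=0$,*

$$\mathtt{PLT}[\mathrm{polylog}\,N,\,P]=\mathtt{MDM}[\mathrm{polylog}\,N,\,O((N+P)\log N)].$$

*Moreover, $\mathtt{MDM}[T,O(N)]\subseteq\mathtt{PLT}[T,0]$ for every $T$.*

### 3.2 The rate is optimal in both directions

Once polynomial factors in the number of steps are ignored, both models capture classical complexity classes.

**Proposition 3.4.** *Let $S\ge\log N$, and let $T$ be logspace computable from $1^N$ with $\log T=O(S)$. At every width $D$,*

$$\mathtt{MDM}_D[T\cdot\mathrm{poly}(N),O(S)]=\mathsf{TISP}(T\cdot\mathrm{poly}(N),S),\qquad \mathtt{MDM}_D[\infty,O(S)]=\mathsf{SPACE}(S).$$

*For $S=(N+P)D$, these classes equal $\mathtt{PLT}_D[T\cdot\mathrm{poly}(N),P]$ and $\mathtt{PLT}_D[\infty,P]$, respectively.*

The space hierarchy theorem now excludes every other rate.

**Theorem 3.5 (Optimality).** *For all widths $D$ and $D'$:*

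*(a) If $Q=o((N+P)D)$, then $\mathtt{MDM}_{D'}[\infty,Q]\subsetneq\mathtt{PLT}_D[\infty,P]$.*

*(b) If $Q=\omega((N+P)D)$, then $\mathtt{PLT}_D[\infty,P]\subsetneq\mathtt{MDM}_{D'}[\infty,Q]$.*

These separations are unconditional, but their witnesses may take exponentially many steps. If polynomial time is not contained in any fixed polynomial space bound, the extra output space is needed much earlier.

**Theorem 3.6 (Optimality with fewer steps).**

*(a) Unless $\mathsf P\subseteq\mathsf{SPACE}(N\log N)$, there is a $T\le2^{O(\log^3N)}$ such that, for every $Q=o(N\log N)$,*

$$\mathtt{PLT}[T,0]\not\subseteq\mathtt{MDM}[T\cdot\mathrm{poly}(N),Q].$$

*(b) Let $D=\lceil N^\alpha\rceil$ for a rational $\alpha>0$. Unless $\mathsf P\subseteq\mathsf{SPACE}(N^{1+\alpha})$, for every rational $\varepsilon\in(0,1)$,*

$$\mathtt{PLT}_D[\mathrm{poly}(N),0]\not\subseteq\mathtt{MDM}_D[\mathrm{poly}(N),N^{1+\alpha-\varepsilon}].$$

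### 3.3 MDMs can simulate CoT in near-linear space

Every prefix of a string is a union of logarithmically many dyadic intervals. Since we can merge attention over intervals exactly, a causal layer on $m$ positions reduces to constantly many unmasked layers on $O(m\log m)$ positions (Lem. C.5).

**Theorem 3.7 (MDMs simulate pCoT).**

$$\mathtt{pCoT}_D[T,P]\subseteq\mathtt{MDM}_D[T,\,O((N+P)\log N)].$$

*The simulating MDM never rewrites a symbol.*

For $T\ge N$ steps of ordinary CoT, this lowers the output space from $O(T^2)$ to $O(T\log N)$.

## 4 Discussion

**The role of width.** With arbitrary polynomial padding, width beyond $\log N$ adds no expressivity (Svete et al., 2026). At a fixed sequence length and with unrestricted steps, the two models behave differently. By Prop. 3.4, widening an MDM adds nothing, whereas widening a PLT by any factor $\omega(1)$ strictly enlarges its class.

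**Positional encodings.** A packed PLT must produce the encodings of positions that it does not have. We tabulate them in a polynomial-size MLP, which the model permits. Binary, quotient, and remainder encodings can instead be computed over polylogarithmically many loops, so they do not need this table.

**Limitations.** We determine the optimal space, but we do not show that the slowdown $\kappa^{L+1}$ or the logarithm in Thm. 3.7 is necessary. An unconditional version of Thm. 3.5(a) for polynomially many steps would be a major result in complexity theory. By Prop. 3.4, even $\mathtt{PLT}[\mathrm{poly}(N),0]\not\subseteq\mathtt{MDM}[\mathrm{poly}(N),N]$ implies $\mathsf L\ne\mathsf P$. Finally, our constructions use the saturation of fixed-point arithmetic and concern what the models can express, not what they learn.

## 5 Conclusion

Up to a slowdown polynomial in the width, MDMs and PLTs recognize the same languages when they carry the same number of bits from one step to the next. This fixes the rate between written symbols and latent positions at $\Theta(D)$. The underlying decomposition of rounded attention also makes causal masking available to MDMs at near-linear cost.

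## A Related work

Svete and Sabharwal (2026) is the closest work. The inclusion of PLTs in MDMs in Thm. 3.2 is theirs, as is the idea of writing out the residual stream. We include a proof for completeness. Lee et al. (2026) use the two simulations in (1) to study looped denoisers. Merrill and Sabharwal (2025), London and Kanade (2025), and Svete et al. (2026) characterize padded transformers by circuit classes. Their characterizations allow all polynomial amounts of padding and so do not see the gap in (1).

H. Zhang (2026) compares reasoning models by their persistent memory and bounds looped transformers by space proportional to length times width times precision. The upper bounds in Prop. 3.4 use the same argument. Giannou et al. (2023) and Zhou and Lu (2026) simulate sequential machines with looped transformers. Yang et al. (2025) and Jiang et al. (2025) show that rewriting lets diffusion models reuse space when simulating PRAMs and circuits, and J. Zhang et al. (2026) show that it saves sampling rounds. Prop. 3.4 is in the spirit of these results. Passing through a sequential machine, however, costs a polynomial factor in steps, so it cannot give Cor. 3.3.

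Several ingredients of our proofs have precedents. Blockwise attention is due to Rabe and Staats (2021) and Dao et al. (2022), whose merging rules are exact over the reals. Recomputing activations to save memory is standard (Chen et al., 2016). Li et al. (2024) treat rounded summation as a finite automaton and use saturation to test equality of positions. Nowak et al. (2026) develop an algebraic view of attention accumulators. Dyadic decomposition of prefixes is classical (Fenwick, 1994), and Han et al. (2024) use a related recursion for causal attention. Our addition is to make an attention head compute a block's exact action on the rounded accumulators (Lem. C.4).

## B Details of the model

**Arithmetic.** At precision $p$, let $\delta=2^{-p}$, $B=2^p-\delta$, and $\mathbb F=\delta\mathbb Z\cap[-B,B]$. We write $[x]$ for the element of $\mathbb F$ nearest to $x$, with ties rounded toward zero. For $x,y\in\mathbb F$, the sum $x\oplus y=[x+y]$ is $x+y$ clipped to $[-B,B]$. Longer sums are evaluated from left to right, and $\langle q,k\rangle=\bigoplus_d[q_dk_d]$.

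**Layers.** Position $j$ starts with the sum of its symbol embedding and its positional encoding. A head computes queries, keys, and values by linear maps. With $e(s)=[\exp s]$ and $s_{ij}=\langle q_i,k_j\rangle$, its output $o_i$ is given by

$$Z_i=\bigoplus_j e(s_{ij}),\qquad o_{i,d}=\bigoplus_j\big[\,[e(s_{ij})/Z_i]\,v_{j,d}\big]. \tag{2}$$

Here $j$ ranges over all positions, or over $j\le i$ under causal masking. A valid run never has $Z_i=0$. A layer adds its head outputs to the residual stream and then adds the output of a position-wise MLP. As in the gadgets of Svete and Sabharwal (2026), an MLP is a constant-depth ReLU network whose hidden size is limited only by uniformity.

**Uniformity.** The weights, the number of extra positions, and the binary representation of the number of steps $t(N)\ge1$ are logspace computable from $1^N$. The encoding of position $j$ is logspace computable from $(1^N,j)$. Ties between logits are broken in a fixed order. We disregard finitely many input lengths, and logarithms are to base 2.

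## C Theoretical gadgets

Let $p$ be the precision of the simulated model. The simulator uses a larger constant precision $p'$, and we mark its arithmetic with primes. Choose $p'\ge2$ to be a multiple of $p$ so large that

$$\gamma:=\frac{B'}{4^p-1}\ge2\tau,\qquad\text{where }\tau:=p'+1.$$

Put $\lambda=B'/B$, so that $\lambda\delta=\gamma$. Since $4^p-1$ divides $4^{p'}-1$, the number $\gamma$ is a multiple of $\delta'$. Hence

$$\lambda\mathbb F\subseteq\mathbb F',\qquad \lambda x\oplus'\lambda y=\lambda(x\oplus y)\quad\text{for }x,y\in\mathbb F. \tag{3}$$

Each position of the simulator holds a **state** of $O(D)$ bits, in which numbers and symbols have one-hot codes. Its positional encoding supplies its binary index and the constant 1. All weights constructed below are logspace computable.

### C.1 Neural network constructions

A **local map** is a constant-depth composition of the following operations, applied to the data at one position:

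1. logspace-uniform Boolean circuits of constant depth and size $\mathrm{poly}(N)$;
2. logspace-computable functions of $1^N$ and $O(\log N)$ bits;
3. affine maps in precision $p$ with logspace-computable weights.

Local maps include the positional encodings of the simulated model and all its position-wise computations.

**Lemma C.1.** *An MLP of precision $p'$ can convert numbers in $\mathbb F'$ to one-hot codes and can compute any local map.*

*Proof.* We have $[B'u]'\ge1$ for every $u\ge\delta'$. Therefore

$$\mathbb 1\{y=c\}=\mathrm{ReLU}\big(1-B'\,\mathrm{ReLU}(y-c)-B'\,\mathrm{ReLU}(c-y)\big),$$

which gives one-hot codes. The NOR of bits $x_1,\dots,x_r$ is $\mathrm{ReLU}(1-\sum_ix_i)$, also under clipping. This gives operation 1. Operation 2 reduces to operation 1 through its truth table.

For operation 3, let $y=\langle W,x\rangle\oplus b$. By (3),

$$\lambda y=\Big({\bigoplus_d}'\ {\bigoplus_{c\in\mathbb F}}'\ \mathbb 1\{x_d=c\}\cdot\lambda[W_dc]\Big)\oplus'\lambda b.$$

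This is an affine map of the one-hot input in precision $p'$. Compute $\mathrm{ReLU}(\lambda y)$ and $\mathrm{ReLU}(-\lambda y)$, and convert their difference to a one-hot code. ∎

### C.2 Attention patterns

**Selection.** Suppose that every score of a head is at least $\tau$ or at most $-\tau$. In the first case, we say that the query *selects* the key. The rounded exponentials in the two cases are $B'$ and 0. If a query selects at least one key, its normalizer saturates at $B'$, so every selected key has weight exactly 1. The head then returns the $\oplus'$-sum of the selected values in order of position.

**The tag test.** Let the query hold an *address* $a$ and the key a *tag* $b$, both of $O(\log N)$ bits. For each bit $r$, append to the inner product two copies of each of the terms $-B'a_r(1-b_r)$ and $-B'(1-a_r)b_r$. If $a=b$, the score is unchanged. Otherwise, two of the terms equal $-B'$ and none is positive, so the score becomes $-B'$. We reserve a *null tag* that is never used as an address.

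In a **round**, each position computes a query, a key, and a value with $O(D)$ entries in $\mathbb F'$ by a local map. One unmasked head is applied. Each position then replaces its state by a local map of that state and the head's output.

**Lemma C.2.** *Three layers of width $O(D)$ implement a round, and these layers can be iterated.*

*Proof.* We use scratch coordinates that start at zero. In the first layer, the head has zero weight matrices and the MLP writes the codes of the query, key, and value to scratch. In the second layer, the head decodes them linearly and writes its output to scratch. The MLP then writes the new state to scratch by Lem. C.1.

In the third layer, each position selects only itself, using the score $\tau$ followed by the tag test on indices. Its value is the new state minus the old state on the state coordinates, and the negated scratch contents on the scratch coordinates. The residual connection installs the new state and resets scratch to zero. ∎

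**Lemma C.3 (Gather).** *Let each position $j$ hold an address $a_j$, a tag $b_j$, and a message of $O(D)$ bits. In one round, every position $i$ can obtain the bitwise OR of the messages with $b_j=a_i$.*

*Proof.* Use the score $\tau$ followed by the tag test, with the messages as values. A clipped sum of bits is positive exactly when their OR is 1. To keep the normalizer positive, position 1 sets its key coordinates for the tag test to zero, so it is always selected. It sends its tag and message in separate coordinates, and each receiver checks that tag locally. ∎

### C.3 Exact attention over blocks

We arrange $m$ positions into $\lfloor(m-1)/|\mathbb F|\rfloor$ **cells**. Position 1 is a *sentinel*. The cells follow it in order, and cell $j$ consists of $|\mathbb F|$ consecutive positions $(j,\theta)$, one for each $\theta\in\mathbb F$. All positions of a cell hold the same state.

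A **table** is a function $f\colon\mathbb F\to\mathbb F$ that is either nonnegative and nondecreasing, or nonpositive and nonincreasing. In particular, constant functions are tables.

**Lemma C.4 (Scan).** *Let each cell $j$ hold an address $a_j$, a tag $b_j$, vectors $q_j,k_j\in\mathbb F^{O(D)}$, and a table $f_{j,\chi}$ for each of $O(D)$ channels $\chi$. In one round, every cell $i$ can obtain, for every $\chi$, the map $\Phi_{i,\chi}\colon\mathbb F\to\mathbb F$ given by*

$$\Phi_{i,\chi}(c)=c\oplus f_{j_1,\chi}(\langle q_i,k_{j_1}\rangle)\oplus\dots\oplus f_{j_r,\chi}(\langle q_i,k_{j_r}\rangle).$$

*Here $j_1<\dots<j_r$ are the cells with tag $a_i$, and all arithmetic has precision $p$.*

*Proof.* The score from a position of cell $i$ to position $(j,\theta)$ consists of the following terms, in order:

1. $\mathbb 1\{q_{i,d}=x\}\cdot\lambda[xk_{j,d}]$ for each $d$ and, within each $d$, each $x\in\mathbb F$;
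2. $-\lambda\theta$;
3. $\tau$;
4. the tag test.

There are $O(D)$ terms, and each is a product of a query coordinate and a key coordinate. Write $s=\langle q_i,k_j\rangle$. By (3), the running sum after the first group is $\lambda s$. After the third group, it is at least $\tau$ if $\theta\le s$, and at most $-\gamma+\tau\le-\tau$ otherwise. Thus $(j,\theta)$ is selected exactly when $b_j=a_i$ and $\theta\le s$.

The sentinel's key is zero except for the term $\tau$, so every position selects it. Leftover positions carry the null tag.

Values have one coordinate for each pair $(\chi,c)$. In this coordinate, the sentinel has value $\lambda c$, and $(j,\theta)$ has value

$$\lambda\big(f_{j,\chi}(\theta)-f_{j,\chi}(\theta-\delta)\big),\qquad\text{where }f_{j,\chi}(-B-\delta):=0.$$

For fixed $j$ and $\chi$, the differences lie in $\mathbb F$ and have a common sign. Those with $\theta\le s$ sum to $f_{j,\chi}(s)$. Adding numbers of one sign with clipping after each addition is the same as adding their total and clipping once. By (3), the head returns $\lambda\Phi_{i,\chi}(c)$. ∎

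**Summaries.** To apply Lem. C.4 to a head (2), use a channel $0$ with table $e(s)$. For every positive $Z\in\mathbb F$ and every $d$, also use a channel $(Z,d)$ with table

$$s\mapsto\big[\,[e(s)/Z]\,v_{j,d}\big].$$

These are tables because rounding is monotone and fixes 0. For a query and an interval of keys, we call the resulting tuple of maps the **summary** of the interval. It has $O(D)$ bits and two properties.

- **(S1)** The summary of two adjacent intervals is the channel-wise composition of their summaries, with the left interval applied first.
- **(S2)** The summary of all keys visible to $i$ determines (2), through $Z_i=\Phi_{i,0}(0)$ and $o_{i,d}=\Phi_{i,(Z_i,d)}(0)$.

Both computations are local maps. We let the second return zero if $Z_i=0$. In particular, $n$ cells simulate an unmasked layer on at most $n$ positions with one scan per head.

### C.4 Causal masking

**Lemma C.5.** *A causally masked layer on $m$ positions can be simulated exactly in $O(1)$ rounds on $O(m\log m)$ cells. Each simulated position has $O(\log m)$ cells, all of which hold its hidden vector before and after the layer.*

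*Proof.* Let $C=|\mathbb F|^{|\mathbb F|}$. Every map of the form $c\mapsto c\oplus x_1\oplus\dots\oplus x_\ell$ can be written with exactly $C$ summands. Indeed, the prefixes of a shortest representation define distinct maps, so it has fewer than $C$ summands, and we can pad it with zeros. Fix one such representation for each map.

Use cells $(i,r,u)$ with $1\le i\le m$, $0\le r\le\lfloor\log m\rfloor$, and $1\le u\le C$. Order them by increasing $i$, then decreasing $r$, then increasing $u$. The cells $(i,\cdot,\cdot)$ hold the hidden vector of position $i$. Define

$$I_{i,r}=\big\{j:\ 2^{r+1}\lfloor i/2^{r+1}\rfloor<j\le2^r\lfloor i/2^r\rfloor\big\}.$$

As $r$ decreases, these intervals partition $\{1,\dots,i\}$ from left to right. If bit $r$ of $i$ is 0, then $I_{i,r}$ is empty. Otherwise, it consists of the $j$ with $\lfloor(j-1)/2^r\rfloor=\lfloor i/2^r\rfloor-1$.

We use two scans per head. In the first, cell $(j,r,1)$ offers the key and tables of position $j$ under the tag $(r,\lfloor(j-1)/2^r\rfloor)$. All other cells have the null tag. If bit $r$ of $i$ is 1, cell $(i,r,u)$ uses the query of position $i$ and the address $(r,\lfloor i/2^r\rfloor-1)$. It obtains the summary of $I_{i,r}$. If the bit is 0, it takes the identity summary.

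In the second scan, cell $(i,r,u)$ has address and tag $i$. Its table in channel $\chi$ is the constant equal to the $u$th summand in the fixed representation of its map in that channel. By the order of the cells and (S1), every cell $(i,\cdot,\cdot)$ obtains the summary of $\{1,\dots,i\}$. It completes the layer locally by (S2). ∎

## D Proofs

### D.1 Proofs of results in Section 3.1

**Proof of Theorem 3.1.** Let the MDM have $M\le\kappa(N+P)$ positions and run for $t\le T$ steps. The PLT has $n=\lfloor(N+P-1)/|\mathbb F|\rfloor$ cells. Divide the MDM positions into $K=\lceil M/n\rceil=O(\kappa)$ consecutive blocks. Cell $i$ is responsible for position $(a-1)n+i$ in each block $a$. An index above $M$ is a dummy and always uses the null tag.

*Storage.* Each cell has $K$ slots for its current symbols and $K$ buffer slots. These take $O(D)$ bits because the alphabet is fixed. The initial layers load the input by one gather, in which input position $(a-1)n+i$ sends its symbol in slot $a$ under tag $i$. All other slots are set to the mask symbol.

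*One forward pass.* For either the planner or the predictor, we define a procedure $\mathrm{Eval}(\ell,a)$. It leaves in every cell $i$ the hidden vector of position $(a-1)n+i$ after $\ell$ layers.

For $\ell=0$, each cell computes the embedding of its symbol in slot $a$ and adds the corresponding positional encoding. This is a local map. For $\ell\ge1$:

1. Call $\mathrm{Eval}(\ell-1,a)$ and save the resulting vector. Initialize an identity summary for each head.
2. For $b=1,\dots,K$, call $\mathrm{Eval}(\ell-1,b)$. Then perform one scan per head, with queries from the saved vectors and keys and values from block $b$. All addresses and all non-dummy tags are equal. Compose each result with the summary accumulated so far.
3. Recover the head outputs, and apply the residual connections and the MLP to the saved vector.

By induction on $\ell$ and (S1), step 2 ends with the summary of all $M$ keys in their original order. By (S2), step 3 returns exactly the MDM's hidden vector.

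If $R_\ell$ is the number of rounds used by $\mathrm{Eval}(\ell,a)$, then $R_0=O(1)$ and $R_\ell\le(K+1)R_{\ell-1}+cK$ for a constant $c$. Thus $R_\ell+c\le(K+1)(R_{\ell-1}+c)$, which gives $R_\ell=O((K+1)^\ell)$. At most $L+1$ calls are active at once, and each uses $O(D)$ bits per cell.

*One denoising step.* For $a=1,\dots,K$, evaluate the planner and the predictor on block $a$. Buffer slot $a$ receives the predicted symbol if the position is an output position selected by the planner. Otherwise it receives the old symbol. After the last block, copy the buffer to the current slots. All evaluations read the old string, so this is one simultaneous MDM update. It takes $R=O(\kappa^{L+1})$ rounds.

*The loop block.* The order of instructions does not depend on the input symbols. Every position keeps the same control register of $O(\log(K+1))$ bits, containing the program counters and block indices of the active calls. There are constantly many kinds of instruction, with the block indices as arguments. Each is a scan or a local update, and a local update can be treated as a scan whose result is ignored.

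A local map can compute the alternatives for all kinds of instruction, choose among them by the control register, and advance the register. One fixed round therefore executes whichever instruction is current. By Lem. C.2, this round is a valid loop block.

The register returns to its initial value after each denoising step. The number $R$ is logspace computable by running the register, and hence so is $Rt$. After $Rt$ loops, the final layers gather the symbol of MDM position $M$ into the last position and output it.

If $\kappa=O(1)$, add dummy blocks to make $K$ a fixed constant. Then $R$ is constant, and all $R$ rounds fit in the loop block. This PLT needs only $t$ loops. ∎

**Proof of Theorem 3.2.** The inclusion $\supseteq$ is Thm. 3.1 with $\kappa=O(D)$. For $\subseteq$, we follow Svete and Sabharwal (2026) and show that $\mathtt{PLT}_D[T,P]\subseteq\mathtt{MDM}_D[T,O((N+P)D)]$.

Let the PLT have $m\le N+P$ positions, and encode a hidden vector with $E=O(D)$ bits, where $E\ge|\mathbb F|$. The MDM has $mE+1$ output positions and therefore at least $m$ cells. Output position $(i,r)$ stores bit $r$ of hidden vector $i$, and the last output position stores the decision. The planner selects every output position.

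In the predictor, cell $i\le m$ gathers the $i$th symbol of the padded input, its $E$ stored bits, and a flag indicating whether the output is still masked. To transmit the stored bits, position $(i,r)$ sends its bit in coordinate $r$ under tag $i$. The cells simulate the PLT's initial layers by scans. They continue from the result if the output is masked, and from the stored vectors otherwise.

Next, the cells simulate the loop block, and each output position gathers its new bit. Finally, they simulate the final layers, and the last output position gathers the decision. All this takes constantly many rounds, so it is one forward pass. By induction, $t$ denoising steps reproduce the hidden vectors and the decision after $t$ loops. ∎

**Proof of Corollary 3.3.** Take $D=\lceil\log N\rceil$ and $T=1$ in Thm. 3.2. For the second claim, take $P=0$ and constant $\kappa$ in Thm. 3.1. ∎

### D.2 Proofs of results in Section 3.2

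**Proof of Proposition 3.4.** *From MDMs to machines.* Every sum in a layer can be evaluated with a constant-size accumulator and logarithmic counters. A denoising step is thus a composition of constantly many logspace functions, and is itself logspace computable. Keeping two copies of the output string and a step counter gives the $\mathsf{TISP}$ bound.

For unrestricted $t$, let $G=2^{O(S)}$ bound the number of output strings. If $t\le G$, simulate directly. Otherwise, run $G$ steps, after which the deterministic process is on a cycle. Measure the cycle length $\rho\le G$, and run $(t-G)\bmod\rho$ more steps. The remainder is computable from the bits of $t$ by Horner's rule. The total space is $O(S)$.

*From machines to MDMs.* Store the work tapes, control state, and binary head positions in $O(S)$ output bits, followed by a decision position. Choose the code so that the initial configuration is all zeros, and read masks as zeros. The planner selects every output position.

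The predictor uses one gather to broadcast the control state and head positions, which have $O(\log N)$ bits. Each position then knows whether it belongs to a scanned symbol, and a second gather broadcasts these symbols. Every position computes its next bit as a function of $O(\log N)$ bits. The last position reports whether the new state is accepting. Halting configurations are left unchanged, so it suffices to run for $TN^c$ or $2^{cS}$ steps, respectively, for a large constant $c$.

The claims about PLTs follow from Thm. 3.2, since $D\le\mathrm{poly}(N)$. ∎

**Proof of Theorem 3.5.** The space hierarchy theorem (Stearns et al., 1965) states that $\mathsf{SPACE}(S_1)\subsetneq\mathsf{SPACE}(S_2)$ whenever $\log N\le S_1=o(S_2)$ and $S_2$ is space constructible. Our bounds are space constructible because they are logspace computable from $1^N$. Let $S=(N+P)D$, so that $\mathtt{PLT}_D[\infty,P]=\mathsf{SPACE}(S)$.

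For (a), we have $\mathtt{MDM}_{D'}[\infty,Q]\subseteq\mathsf{SPACE}(Q+\log N)\subsetneq\mathsf{SPACE}(S)$.

For (b), let $S^*=\lfloor\sqrt{QS}\rfloor$. Then $S=o(S^*)$ and $S^*=o(Q)$, so $\mathsf{SPACE}(S)\subsetneq\mathsf{SPACE}(S^*)\subseteq\mathtt{MDM}_{D'}[\infty,Q]$. ∎

**Proof of Theorem 3.6.** Both parts use padding to apply a hypothetical space saving repeatedly.

*(a)* A *job* $J$ is a prefix-free description of a one-tape Turing machine followed by a binary input. Call it *$(a,r)$-bounded* if $|J|<2^{a-1}$ and it halts within $2^r$ steps using at most $a2^a$ bits of tape. Set $a(N)=\lceil\log N\rceil$ and $r(N)=N\bmod a(N)^3$. Let $U$ consist of the strings $J10\cdots0$ for which $J$ accepts and is $(a(N),r(N))$-bounded, where $N$ is the length of the string.

Universal simulation gives $U\in\mathsf{TISP}(2^{r(N)}\mathrm{poly}(N),N\log N)$. By Prop. 3.4, $U\in\mathtt{PLT}[T,0]$ for some $T=2^{r(N)}N^{O(1)}\le2^{O(\log^3N)}$.

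Suppose that $U\in\mathtt{MDM}[T\cdot\mathrm{poly}(N),Q]$ with $Q=o(N\log N)$. Apply Prop. 3.4 with $S=N+Q$. It yields a fixed one-tape machine $A$ that, given $J$ and $N>|J|$ in binary, decides whether the length-$N$ padding of $J$ is in $U$. This machine uses at most $2^{r(N)}N^c$ steps for a constant $c$, and $O(N+Q)=o(N\log N)$ bits.

Now let $J$ be $(a,r)$-bounded, with $r<a^3$ and $a$ sufficiently large. Choose $N\in(2^{a-1},2^a]$ with $r(N)=r$. Such an $N$ exists because the interval contains at least $a^3$ integers. The job $J'$ that runs $A$ on $(N,J)$ has the same answer as $J$ and length $|J|+O(a)$. It takes at most $2^{r+ca}$ steps and $(a-1)2^{a-1}$ bits. It is therefore $(a-1,r+ca)$-bounded, provided that $|J'|<2^{a-2}$.

Take any language in $\mathsf P$ and an input of length $n$, and put $a_*=\lceil\log n\rceil+3$. The corresponding job is $(a_0,r_0)$-bounded for some $a_0,r_0=O(\log n)$ with $a_0\ge a_*$. Apply the transformation $a_0-a_*$ times. For large $n$, we have throughout

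$$|J|\le n+O(\log^2n)<2^{a_*-2},\qquad r=O(\log^2n)<a_*^3,$$

so every application is valid. The last job can be constructed in space $O(n)$ and run in space $O(a_*2^{a_*})=O(n\log n)$. Hence $\mathsf P\subseteq\mathsf{SPACE}(N\log N)$.

*(b)* Put $\beta=1+\alpha$ and $\beta'=\beta-\varepsilon$. By Prop. 3.4, the inclusion would give

$$\mathsf{TISP}(\mathrm{poly},N^\beta)\subseteq\mathsf{TISP}(\mathrm{poly},N^{\beta'}).$$

For rational $c\ge\beta$, pad inputs of length $n$ to length $\lceil n^{c/\beta}\rceil+1$. The padding can be simulated with a logarithmic counter, so $\mathsf{TISP}(\mathrm{poly},n^c)\subseteq\mathsf{TISP}(\mathrm{poly},n^{c\beta'/\beta})$. Every language in $\mathsf P$ lies in the left-hand class for some $c$, and finitely many applications bring the exponent below $\beta$. Hence $\mathsf P\subseteq\mathsf{SPACE}(N^\beta)$. ∎

### D.3 Proof of the result in Section 3.3

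**Proof of Theorem 3.7.** Let the pCoT transformer generate $t\le T$ blocks of length $g$, and put $m=N+tg\le N+P$. Give the MDM $O(m\log m)=O((N+P)\log N)$ output positions, enough for the cells of Lem. C.5. The last $tg$ output positions hold the chain of thought. The others are set to 0 in the first step, and their symbols are ignored by the predictor.

The planner selects one of these other positions exactly when it is masked. It selects a chain position exactly when that position is masked and either lies in the first block or has an unmasked symbol $g$ positions to its left. One gather suffices for this test. Thus step $u$ selects block $u$ of the chain, and no symbol is rewritten.

In the predictor, the cells $(i,\cdot,\cdot)$ gather the $i$th symbol of the input followed by the current chain. They compute its embedding and the original encoding of position $i$ locally. They then simulate every causal layer by Lem. C.5 and decode a symbol. Each chain position gathers its prediction from its cells. This takes constantly many rounds, so it is one forward pass.

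Under causal masking, the masks to the right of block $u$ do not affect the predictions in that block. By induction on $u$, the MDM writes exactly the blocks that the pCoT transformer generates. After $t$ steps, their last symbols agree. ∎
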